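# Generative Adversarial Imitation Learning with Neural Networks: Reward Recovery and Implicit Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative adversarial imitation learning (GAIL) is commonly held to learn a policy but no reward, because its discriminator is uninformative at equilibrium. We prove that GAIL with alternating updates and weight decay does learn a reward, namely the sum of its discriminator rewards. For networks of any width and depth, every policy iterate is within $O(\eta)$ of the soft-optimal policy of this sum, uniformly in time and state, where $\eta$ is the stepsize. Whenever GAIL imitates at the rate $1/\sqrt T$, the sum becomes globally optimal, up to $O(\eta)$, for maximum entropy inverse reinforcement learning over the entire span of the network class. For universal discriminators an explicit correction removes this bias. In finite identifiable problems the true reward is then recovered, up to a constant, from states alone. If instead the expert is exactly optimal and the features settle, the sum diverges, and under a margin condition it is asymptotic to $\log T$ times the maximum margin reward.

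## 1 Introduction

Imitation learning seeks a policy from expert demonstrations. Inverse reinforcement learning (IRL) does so by finding a reward that explains the expert. Such a reward prescribes behavior at states the expert never visits, and can be reused when the dynamics change. Since many rewards explain the same behavior, IRL needs a selection principle. The two classical ones are maximum margin (Ng and Russell, 2000; Ratliff et al., 2006) and maximum entropy (Ziebart et al., 2010). Both lead to bilevel problems whose inner level is reinforcement learning (RL). GAIL (Ho and Ermon, 2016) avoids the inner level by alternating single gradient steps on a policy and a discriminator.

The accepted price of this shortcut is the reward. At equilibrium the discriminator is constant, so GAIL is regarded as unable to recover rewards (Fu et al., 2018; Kang, 2026). Accordingly, its theory bounds the value of the objective. Zhang et al. (2020) show for wide two-layer networks that the mixture of the first $T$ policies is within $O(T^{-1/2}+\lambda)$ of the expert in $\mathcal R$-distance, where $\lambda$ is the regularization parameter. Such a bound leaves open what is learned, for three reasons. (i) The $\mathcal R$-distance is not a metric, so very different policies can be globally optimal. (ii) The objective does not constrain the policy at unvisited states. (iii) The optimal discriminator is zero, whatever the expert's reward.

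In this paper, we show that the alternating updates resolve these ambiguities by performing IRL. Let $r_j$ be the reward that the discriminator supplies at step $j$, and let $R_k=\eta\sum_{j\le k}r_j$.

- **GAIL solves the inner level of IRL.** For all $k$, the policy $\pi_k$ is soft-optimal for $R_k$ up to $O(\eta)$, although the algorithm has no entropy bonus. This holds however the hidden layers are trained, with no condition on the transition kernel or the expert (Theorem 4.5).
- **GAIL solves the outer level of IRL.** A bound of order $1/\sqrt T$ on the $\mathcal R$-distance forces $R_k$ to become optimal, up to $O(\eta)$, for maximum entropy IRL. With a universal state-only discriminator, GAIL recovers the actions of an expert that is soft-optimal for a state reward, without observing them (Theorem 4.6). Theorem 4.7 gives a finite-sample rate.
- **GAIL maximizes the margin.** Once the features settle, $R_k/\log k$ converges, for every expert in a finite state space, to the maximum margin reward in the limiting features. The policy becomes optimal for that reward at all states (Theorem 4.8).

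The analysis rests on two facts. A step of natural policy gradient adds the current reward to the reward for which the policy is soft-optimal, up to a second-order defect. Weight decay makes these defects summable over the whole infinite run.

**Related works.** Convergence of GAIL is studied by Chen et al. (2020), Zhang et al. (2020), and Guan et al. (2021). Zhou et al. (2026) obtain fast rates for a regularized duality gap. Our potential function is that of Zhang et al. (2020) with the comparator reward set to zero. These works bound stationarity or optimality gaps, and do not identify the solution that is selected.

Other methods obtain a reward by changing the algorithm. They restructure the discriminator (Fu et al., 2018; Arenz and Neumann, 2020), or optimize an entropy-regularized IRL objective directly (Zeng et al., 2022; Renard et al., 2024; Schlaginhaufen and Kamgarpour, 2026). The idea of summing discriminators appears in the IRL method of Freymuth et al. (2021), which is designed around it. Our results concern the iterates of GAIL itself.

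The closest precursor of Theorem 4.5 is due to Müller and Cayci (2024). They show that, for a fixed reward and in continuous time, natural policy gradient follows the path of entropy-regularized optima. Theorem 4.8 is an analogue of the implicit bias of logistic regression (Soudry et al., 2018; Ji and Telgarsky, 2019; Ji et al., 2020). From that literature we borrow the splitting of the iterate into bounded and divergent parts, and the comparison of its norm with its projection. We also use a square-summability argument in the style of Jones (1987), the usual auxiliary sequence for momentum methods, and the leave-one-out argument of Vapnik (1998).

**Notations.** We write $\langle f,\nu\rangle=\int f\,d\nu$, also for vector-valued $f$. The norm $\|\cdot\|$ is Euclidean, $\|f\|_\infty=\sup_x\|f(x)\|$, and $\|\nu\|_1$ is the total variation norm. All functions are measurable. The letter $C$ denotes finite constants that do not depend on the iteration index.

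## 2 Background

### 2.1 Reinforcement Learning

Consider a Markov decision process (MDP) with a Borel state space $\mathcal S$, a finite action space $\mathcal A$, a transition kernel $P$, an initial distribution $\rho$, and a discount factor $\gamma\in(0,1)$. Let $H=(1-\gamma)^{-1}$ and $PV(s,a)=\int V\,dP(\cdot|s,a)$. Policies are stationary, and $\pi_0$ is the uniform policy.

For a bounded reward $r$, the value functions satisfy $Q_r^\pi=r+\gamma PV_r^\pi$ and $V_r^\pi(s)=\sum_a\pi(a|s)Q_r^\pi(s,a)$. Let $\nu_\pi=(1-\gamma)\sum_t\gamma^t\,\mathbb P_\pi((s_t,a_t)\in\cdot)$ be the visitation measure and $d_\pi$ its state marginal. Every bounded $V:\mathcal S\to\mathbb R$ satisfies
$$\langle V-\gamma PV,\nu_\pi\rangle=(1-\gamma)\langle V,\rho\rangle.\tag{2.1}$$
The action gap is $\mathrm{gap}_r=V_r^*-Q_r^*\ge0$, where $V_r^*$ and $Q_r^*$ are the optimal values. By (2.1),
$$\langle \mathrm{gap}_r,\nu_\pi\rangle=\max_{\pi'}\langle r,\nu_{\pi'}\rangle-\langle r,\nu_\pi\rangle.\tag{2.2}$$
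We call $\pi$ *optimal* for $r$ if (2.2) vanishes. We call $r$ *nontrivial* if some policy is not optimal for it.

### 2.2 Inverse Reinforcement Learning

For a bounded reward $R$, the soft Bellman equations
$$\tilde Q_R=R+\gamma P\tilde V_R,\qquad \tilde V_R(s)=\log\sum_a\pi_0(a|s)e^{\tilde Q_R(s,a)}\tag{2.3}$$
define a $\gamma$-contraction in the supremum norm, and so have a unique bounded solution. The *soft-optimal policy* is $\pi[R]=\pi_0\exp(\tilde Q_R-\tilde V_R)$.

Let $\pi_E$ be the expert policy, with visitation measures $\nu_E$ and $d_E$. Define
$$K(\pi\|\pi')=\langle\log(\pi/\pi'),\nu_\pi\rangle,\qquad \mathcal L(R)=K(\pi_E\|\pi[R]).$$
Note that $K\ge0$ and $K(\pi\|\pi_0)\le\log|\mathcal A|$. Maximum entropy IRL minimizes $\mathcal L$ over a class of rewards. We record some standard properties, which are proved in §A.1.

**Lemma 2.1.** For bounded $R,R'$ and any policy $\pi$, the following hold.

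(a) $\|\log\pi[R]-\log\pi[R']\|_\infty\le2H\|R-R'\|_\infty$.

(b) $\mathcal L(R)\le\mathcal L(R')+\langle R'-R,\nu_E-\nu_{\pi[R]}\rangle$. In particular, $\mathcal L$ is $2$-Lipschitz in $\|\cdot\|_\infty$.

(c) $K(\pi\|\pi[R])\le\mathcal L(R)+\log|\mathcal A|+\langle R,\nu_E-\nu_\pi\rangle$.

(d) $V_R^\pi-H\log|\mathcal A|\le\tilde V_R\le V_R^{\pi[R]}$ and $\tilde Q_R\le Q_R^{\pi[R]}$.

(e) $\mathcal L$ is continuous along uniformly bounded, pointwise convergent sequences.

### 2.3 Generative Adversarial Imitation Learning

In GAIL, a discriminator $u$ maximizes and a policy $\pi$ minimizes $\langle f(u),\nu_E\rangle+\langle f(-u),\nu_\pi\rangle$, up to regularization. The policy therefore receives the reward $r=-f(-u)$. We treat two losses, indexed by $\iota$:
$$f(x)=x\quad(\iota=0),\qquad\qquad f(x)=2\log\frac{2}{1+e^{-x}}\quad(\iota=1).$$
The first is the loss of Zhang et al. (2020). The second is an affine rescaling of the cross-entropy loss of Ho and Ermon (2016). Both satisfy
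$$f(0)=0,\qquad 0\le f'\le2,\qquad -\tfrac12\le f''\le0,\qquad |f'(x)-1+\iota x/2|\le\iota x^2.\tag{2.4}$$

For a reward class $\mathcal R$, let $\mathbb D_{\mathcal R}(\pi_E,\pi)=\sup_{r\in\mathcal R}\langle r,\nu_E-\nu_\pi\rangle$. The mixed policy $\bar\pi_T$ of $\pi_0,\dots,\pi_{T-1}$ has the visitation measure $T^{-1}\sum_{k<T}\nu_{\pi_k}$.

## 3 Algorithm

### 3.1 Parameterization with Neural Networks

The discriminator is $u=b^\top h_W$. Here $b\in\mathbb R^m$ is the output layer, and $h_W:\mathcal S\times\mathcal A\to\mathbb R^m$ is the last hidden layer of a network with hidden weights $W$. The architecture is arbitrary, subject to the normalization $\|h_W\|_\infty\le1$. With weight decay $\lambda>0$, the objective is
$$L(\pi,b,W)=\langle f(b^\top h_W),\nu_E\rangle+\langle f(-b^\top h_W),\nu_\pi\rangle-\tfrac\lambda2\|b\|^2 .$$
The linearization of a network with zero initial output is the special case of frozen features. Theorems 4.5–4.7 also allow infinite width, with $\mathbb R^m$ replaced by a separable Hilbert space.

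### 3.2 GAIL with Alternating Updates

We write $h_k=h_{W_k}$, $u_k=b_k^\top h_k$, $r_k=-f(-u_k)$, $\nu_k=\nu_{\pi_k}$, and $\mu_k=\nu_E-\nu_k$. Let
$$F_k(b)=\langle f(b^\top h_{k+1}),\nu_E\rangle+\langle f(-b^\top h_{k+1}),\nu_k\rangle .$$

**Algorithm 1 (GAIL).** Start from the uniform policy $\pi_0$, $b_0=0$, and any $W_0$. For $k=0,1,\dots$:

1. Choose $W_{k+1}$ by any rule.
2. Form an estimate $\hat\nabla_k$ of $\nabla F_k(b_k)$, and set $b_{k+1}=(1-\alpha\lambda)b_k+\alpha\hat\nabla_k$.
3. Form an estimate $\hat Q_k$ of $Q^{\pi_k}_{r_{k+1}}$, and take the natural policy gradient step $\pi_{k+1}\propto\pi_k\exp(\eta\hat Q_k)$.

Throughout, the stepsizes are positive constants with
$$\alpha\le(1+\lambda)^{-1},\qquad \sigma:=\eta/\lambda\le(8H^2)^{-1}.$$
The estimation errors are $\xi_k=\|\hat\nabla_k-\nabla F_k(b_k)\|$ and $\epsilon_k=\|\hat Q_k-Q^{\pi_k}_{r_{k+1}}\|_\infty$. The updates are *exact* if both vanish.

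Unlike Zhang et al. (2020), we take the policy step in function space and do not analyze a particular critic. We measure the critic's error in the supremum norm because our conclusions concern all states.

The objects of study are the *accumulated reward* and its computable correction:
$$R_k=\eta\sum_{j=1}^kr_j,\qquad \hat R_k(s,a)=R_k(s,a)-\sum_{j<k}\mathrm{KL}\big(\pi_j(\cdot|s)\,\|\,\pi_{j+1}(\cdot|s)\big).$$

The main example of step 1 is gradient ascent with decay $\lambda'\in[0,1/\alpha]$ toward the initialization:
$$W_{k+1}=\mathrm{Proj}_{\mathcal W}\{W_k+\alpha\nabla_WL(\pi_k,b_k,W_k)-\alpha\lambda'(W_k-W_0)\}.\tag{3.1}$$
Here $\mathcal W$ is a closed ball of any radius around $W_0$. When using (3.1), we suppose that on $\mathcal W$ the map $W\mapsto h_W(s,a)$ is $G$-Lipschitz and its backpropagated Jacobian has norm at most $G$. Deep ReLU networks on bounded inputs have this property.

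## 4 Main Results

### 4.1 Assumptions

Theorems 4.5 and 4.7 use none of the assumptions below. Theorem 4.6 uses the first, and Theorem 4.8 uses the other two.

For a class $\mathcal R$ of bounded functions, let $\mathcal V$ be the smallest set that contains $\operatorname{span}\mathcal R$ and is closed under bounded pointwise limits. Then $\mathcal V$ is a linear space. If $\mathcal S$ is compact and $\operatorname{span}\mathcal R$ is a dense subspace of $C(\mathcal S)$, then $\mathcal V$ consists of all bounded functions of the state (Ethier and Kurtz, 1986, §3.4). The class of single ReLU neurons with bias, acting on the state, is an example.

**Assumption 4.1 (Imitation).** There is a class $\mathcal R=-\mathcal R$ with the following properties.

(a) $u_k\in\|b_k\|\cdot\mathcal R$ and $r_k\in\mathcal V$ for all $k$.

(b) $\mathbb D_{\mathcal R}(\pi_E,\bar\pi_T)\le C/\sqrt T$ for all $T$.

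The natural choice is $\mathcal R=\{b^\top h_W:\|b\|\le1,\ W\text{ arbitrary}\}$. Then (a) holds if $\iota=0$ or if the class is universal. Condition (b) has the form of the guarantee of Zhang et al. (2020).

We say that a feature map $h$ *separates the expert* if, for some $\chi<\infty$, all policies satisfy $\|\nu_E-\nu_\pi\|_1\le\chi\|\langle h,\nu_E-\nu_\pi\rangle\|$. This holds, for instance, if $\mathcal S$ is finite and $h$ has rank $|\mathcal S||\mathcal A|$.

**Assumption 4.2 (Settling Features).** We have $\sum_k(\xi_k+\epsilon_k)<\infty$. Moreover, for some $h$, the distances $\Delta_k=\|h_k-h\|_\infty$ satisfy one of the following.

(a) $\sum_k\Delta_k<\infty$ and $\iota=0$.

(b) $\sum_k\Delta_k^2<\infty$ and $h$ separates the expert.

Given this $h$, define
$$\phi=\big(I+\iota\lambda^{-1}\langle hh^\top,\nu_E\rangle\big)^{-1/2}h,\qquad g(\pi)=\langle\phi,\nu_E-\nu_\pi\rangle .$$
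Thus $\|\phi\|_\infty\le1$, and $\phi=h$ for the linear loss.

Given nonempty action sets $Z(s)\subseteq\mathcal A$, let $\Pi_Z$ be the set of policies supported on them. Let $\tau$ be the first time that $a_t\notin Z(s_t)$. The *deviation probability* is $p(\pi)=(1-\gamma)\mathbb E_\pi[\gamma^\tau]$.

**Assumption 4.3 (Margin).** For some measurable $Z$, the origin lies in the relative interior of $\operatorname{conv}g(\Pi_Z)$, and the following program is feasible:
$$w^\dagger=\arg\min\big\{\|v\|:\ v^\top g(\pi)\ge p(\pi)\text{ for all }\pi\big\}.\tag{4.1}$$

Program (4.1) is hard-margin planning in the sense of Ratliff et al. (2006): the expert must beat each policy by that policy's deviation probability. In a finite MDP, it finds the smallest reward for which the expert is optimal and every first deviation has action gap at least one (Lemma A.2). We call $r^\dagger=(w^\dagger)^\top\phi$ the *maximum margin reward*.

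**Proposition 4.4 (Sufficient Conditions).** Suppose that the updates are exact.

(a) Assumption 4.1(b) holds if $\mathbb D_{\mathcal R}(\pi_E,\pi_k)\le C\|\langle h_{k+1},\mu_k\rangle\|$ for all large $k$.

(b) Under (3.1) with $\lambda'>0$, we have $\sum_k\|h_k-h_0\|_\infty^2<\infty$. Hence Assumption 4.2 holds if $h_0$ separates the expert.

(c) Under (3.1) with $\lambda'=0$ and finite $\mathcal S$, suppose that $h_{W_\infty}$ separates the expert for some limit point $W_\infty$ of $(W_k)$. Then $W_k\to W_\infty$, and Assumption 4.2 holds with $h=h_{W_\infty}$.

(d) If $\mathcal S$ is finite, Assumption 4.3 holds for every expert and every $h$.

(e) For any $\mathcal S$, suppose that $\pi_E$ is deterministic and, for some $v$, $\mathrm{gap}_{v^\top\phi}(s,a)\ge1$ whenever $a\ne\pi_E(s)$. Then Assumption 4.3 holds with $Z(s)=\{\pi_E(s)\}$, and $h$ separates the expert.

The proof is in §A.3. In particular, Assumption 4.1 holds in the following two cases with no hypothesis on the trajectory.

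- The features are frozen and $\mathcal R=\{v^\top h_0:\|v\|\le1\}$. This includes universal kernels on continuous state spaces.
- $\mathcal S$ is finite, the network sees only the state, $h_0$ has rank $|\mathcal S|$, and the hidden layers follow (3.1) with $\lambda'>0$. Here $\mathcal R$ consists of all state functions bounded by one.

### 4.2 Reward Recovery

Let $\mathcal E_T=\eta\sum_{k<T}(\xi_k^2/\lambda+2\epsilon_k)$.

**Theorem 4.5 (GAIL Solves the Inner Level).** For every MDP, expert, architecture, and rule in step 1, and for all $T$,
$$K(\pi_E\|\pi_T)+\frac{\eta\lambda}2\sum_{k=1}^T\|b_k\|^2\le\log|\mathcal A|+\mathcal E_T.\tag{4.2}$$
Moreover, $\pi_T=\pi[R_T+c_T]$ for a function $c_T$ with $\|c_T\|_\infty\le4\sigma H^2\log|\mathcal A|+\frac32\mathcal E_T$. Consequently,
$$\|\log\pi_T-\log\pi[R_T]\|_\infty\le8\sigma H^3\log|\mathcal A|+3H\mathcal E_T .$$
For exact updates, $R_T+c_T=\hat R_T$.

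For exact updates these bounds do not depend on $T$, and (4.2) shows that the discriminator vanishes. Any positive policy is soft-optimal for the reward $\log\pi$, but that reward is entangled with the dynamics. In contrast, $R_T$ is built from the discriminators and inherits their structure. If they depend only on the state, so do $R_T$ and $\hat R_T$.

**Theorem 4.6 (Imitation Implies Reward Recovery).** Suppose that the updates are exact and Assumption 4.1 holds.

(a) For every expert,
$$\limsup_{k\to\infty}\mathcal L(R_k)\le\inf_{r\in\mathcal V}\mathcal L(r)+16\sigma H^2\log|\mathcal A|.$$

(b) If $\mathcal V$ contains all bounded functions of the state, then $\hat R_k\in\mathcal V$ and $\mathcal L(\hat R_k)\to\inf_{\mathcal V}\mathcal L$. In particular, if $\pi_E=\pi[r^*]$ with $r^*\in\mathcal V$, then $K(\pi_E\|\pi_k)\to0$.

(c) Let $\mathcal S$ be finite, $d_E>0$, $\mathcal V=\mathbb R^{\mathcal S}$, and $\pi_E=\pi[r^*]$ with $r^*\in\mathcal V$. Suppose that the constants are the only $U$ for which $PU(s,a)$ is independent of $a$ at every $s$. Then
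$$\min_{t\in\mathbb R}\|\hat R_k-r^*-t\|_\infty\to0 .$$

The comparator in (a) ranges over the whole span of the network class, so it may be far wider than the discriminator.

For (b), consider a state-only discriminator. Every policy with $d_\pi=d_E$ is then a global optimum of GAIL, and there may be a continuum of them. Among these, the algorithm selects the expert.

The condition on $P$ in (c) says that the policy determines a state-only reward up to a constant (cf. Fu et al., 2018; Cao et al., 2021). Under it, planning with $\hat R_k$ is asymptotically optimal for $r^*$ under every other transition kernel.

The next result allows persistent estimation errors.

**Theorem 4.7 (Convergence Rate).** Let $\iota=0$. Suppose that $\|\hat\nabla_k\|\le2$, $\xi_k\le\xi$, $\epsilon_k\le\epsilon$, and $\|h_{k+1}-h_0\|_\infty\le\Delta\le2$ for all $k<T$. Then, for every $v$, both $\mathcal L(R_T)$ and $K(\pi_E\|\pi_T)$ are at most
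$$\mathcal L(v^\top h_0)+\frac{\|v\|^2}{\sigma T}+20\sigma\Big(H^2\log|\mathcal A|+\frac1{\alpha\lambda}\Big)+20\sigma T(\xi^2+\lambda\epsilon+\Delta).$$

For example, let $\|(s,a)\|\le1$, and let $h_W$ be the projection of $m^{-1/2}\mathrm{ReLU}(W\cdot(s,a))$ onto the unit ball. Then $G=m^{-1/2}$. Since $\|b_k\|\le2/\lambda$, the update (3.1) with $\lambda'=\lambda$ gives $\Delta\le4/(m\lambda^2)$, also with empirical gradients.

With one set of $N$ independent expert pairs and $N$ fresh policy samples per step, Hoeffding's inequality for vectors gives $\xi\le4\Delta+O(\sqrt{\log(T/\delta)/N})$ with probability $1-\delta$. Thus $\sigma=T^{-1/2}$, $m\ge T$, $N=\tilde\Omega(T)$, and $\epsilon\le1/T$ yield the rate $O(1/\sqrt T)$ for the IRL objective.

### 4.3 Implicit Bias

An exactly optimal expert is in general not soft-optimal for any bounded reward. GAIL then follows the other classical principle.

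**Theorem 4.8 (Maximum Margin).** Let $m<\infty$, and suppose that Assumption 4.2 holds. Let $\mathcal C$ be the set of nontrivial rewards $v^\top\phi$ for which the expert is optimal.

(a) If $\mathcal C$ is empty, then $\sup_k\|R_k\|_\infty<\infty$. Otherwise $\|R_k\|_\infty\to\infty$, and the uniform distance from $R_k/\|R_k\|_\infty$ to $\mathcal C$ tends to zero.

(b) If Assumption 4.3 also holds, then
$$\Big\|\frac{R_k}{\log k}-r^\dagger\Big\|_\infty\to0,\qquad \|V^*_{r^\dagger}-V^{\pi_k}_{r^\dagger}\|_\infty\to0 .$$
For $\mathcal R_\phi=\{v^\top\phi:\|v\|\le1\}$, we have
$$\mathbb D_{\mathcal R_\phi}(\pi_E,\bar\pi_T)=\big(\|w^\dagger\|+o(1)\big)\frac{\log T}{\sigma T}.$$
If $w^\dagger\ne0$, then also $p(\pi_k)=k^{-1+o(1)}$.

Part (b) has no stepsize bias, and it describes the policy at states the expert never visits. It also gives the leading constant of the $\mathcal R$-distance, with no error floor from $\lambda$. We do not claim a rate for the convergence of $R_k/\log k$.

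Maximizing the margin makes the limit generalize from finitely many demonstrations.

**Corollary 4.9 (Generalization).** Let $P$ be deterministic, $\iota=0$, $m<\infty$, and the features frozen. Suppose that the expert satisfies the condition of Proposition 4.4(e) with a vector $v^*$. Draw $n$ independent initial states, and run exact updates with $\rho$ equal to their empirical distribution, so that $\nu_E$ is the discounted empirical measure of $n$ complete demonstrations. Draw a fresh initial state from the same law. With probability at least
$$1-\frac{4H^2\|v^*\|^2}{n+1},$$
we have $\pi_k(\pi_E(s)|s)\to1$ at every state $s$ of the fresh expert trajectory.

The proof is in §A.5.

## 5 Proof of Main Results

We write $K_k=K(\pi_E\|\pi_k)$ and $\kappa=1-\alpha\lambda$. Note that $\alpha\le\kappa<1$.

### 5.1 Proof of Theorem 4.5

**The policy step.** Let $Q_k$ and $V_k$ be the values of $\pi_k$ under $r_{k+1}$. By (2.4), $\|Q_k\|_\infty\le2H\|b_{k+1}\|$. Define $\delta_k$ by
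$$\log(\pi_{k+1}/\pi_k)=\eta(r_{k+1}+\gamma PV_k-V_k)+\delta_k.\tag{5.1}$$
If $\hat Q_k=Q_k$, then
$$-\delta_k(s,a)=\log\sum_{a'}\pi_k(a'|s)e^{\eta(Q_k(s,a')-V_k(s))}=\mathrm{KL}\big(\pi_k(\cdot|s)\,\|\,\pi_{k+1}(\cdot|s)\big).$$
By Hoeffding's lemma, this lies in $[0,\eta^2\|Q_k\|_\infty^2/2]$. Replacing $Q_k$ by $\hat Q_k$ changes $\log\pi_{k+1}$ by at most $2\eta\epsilon_k$. Hence, in general,
$$\|\delta_k\|_\infty\le2\eta^2H^2\|b_{k+1}\|^2+2\eta\epsilon_k.\tag{5.2}$$

Put $c_k=\sum_{j<k}\delta_j$ and $U_k=\eta\sum_{j<k}V_j$. Summing (5.1) gives
$$\log(\pi_k/\pi_0)=R_k+c_k+\gamma PU_k-U_k .$$
Since $\pi_k(\cdot|s)$ sums to one, $\tilde V=U_k$ solves (2.3) for the reward $R_k+c_k$. Thus $\pi_k=\pi[R_k+c_k]$, and $R_k+c_k=\hat R_k$ for exact updates.

**The discriminator step.** By (2.4), $F_k$ is concave and $1$-smooth, $F_k(0)=0$, and $-f(-x)\ge f(x)$. Therefore
$$\langle r_{k+1},\mu_k\rangle\ge F_k(b_{k+1})\ge\nabla F_k(b_k)^\top b_{k+1}-\tfrac12\|b_{k+1}-b_k\|^2.$$
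The update $\alpha\hat\nabla_k=b_{k+1}-\kappa b_k$ gives
$$\hat\nabla_k^\top b_{k+1}=\lambda\|b_{k+1}\|^2+\frac\kappa{2\alpha}\big(\|b_{k+1}\|^2-\|b_k\|^2+\|b_{k+1}-b_k\|^2\big).$$
Using $\kappa\ge\alpha$ and $\xi_k\|b_{k+1}\|\le\lambda\|b_{k+1}\|^2/4+\xi_k^2/\lambda$, we obtain
$$\langle r_{k+1},\mu_k\rangle\ge\frac{3\lambda}4\|b_{k+1}\|^2+\frac\kappa{2\alpha}\big(\|b_{k+1}\|^2-\|b_k\|^2\big)-\frac{\xi_k^2}\lambda.\tag{5.3}$$

**The potential.** Integrating (5.1) against $\nu_E$ and using (2.1) yields
$$K_{k+1}-K_k=-\eta\langle r_{k+1},\mu_k\rangle-\langle\delta_k,\nu_E\rangle.$$
Let $\Phi_k=K_k+\frac{\eta\kappa}{2\alpha}\|b_k\|^2$. By (5.2), (5.3), and $2\eta H^2\le\lambda/4$,
$$\Phi_{k+1}\le\Phi_k-\frac{\eta\lambda}2\|b_{k+1}\|^2+\mathcal E_{k+1}-\mathcal E_k.\tag{5.4}$$
Since $\Phi_0\le\log|\mathcal A|$, telescoping proves (4.2). Then (5.2) gives
$$\sum_{k<T}\|\delta_k\|_\infty\le4\sigma H^2(\log|\mathcal A|+\mathcal E_T)+\mathcal E_T,$$
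which bounds $c_T$ as claimed. Lemma 2.1(a) gives the bound on the policies. ∎

We note one consequence. Since $\nabla F_k(0)=\langle h_{k+1},\mu_k\rangle$ and $F_k$ is $1$-smooth,
$$\|\langle h_{k+1},\mu_k\rangle\|\le\xi_k+C(\|b_k\|+\|b_{k+1}\|).\tag{5.5}$$
The right-hand side is square-summable whenever $\sup_T\mathcal E_T<\infty$.

### 5.2 Proof of Theorem 4.6

By (5.4), $\sum_k\|b_k\|^2<\infty$ and $K_k$ has a limit $K_\infty$. By (5.2), $c_k$ converges uniformly to a function $c_\infty$ of the state alone.

Put $\bar R_k=\eta\sum_{j=1}^ku_j$ and $\bar c_k=c_k+R_k-\bar R_k$. Since $|r_j-u_j|\le\|b_j\|^2$, the sequence $\bar c_k$ converges uniformly to some $\bar c_\infty$. Assumption 4.1(a) gives $\bar c_\infty-c_\infty\in\mathcal V$.

Fix $r\in\operatorname{span}\mathcal R$. As $\pi_k=\pi[\bar R_k+\bar c_k]$, Lemma 2.1(b) gives
$$K_k\le\mathcal L(r+\bar c_k)+\langle r,\mu_k\rangle-\langle\bar R_k,\mu_k\rangle.\tag{5.6}$$
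Let $M_T=\sum_{k<T}\mu_k$. Assumption 4.1(b) says that $|\langle u,M_T\rangle|\le C\sqrt T$ for all $u\in\mathcal R$. In particular, $\langle r,M_T\rangle=O(\sqrt T)$. Exchanging the order of summation, we also have
$$\Big|\sum_{k<T}\langle\bar R_k,\mu_k\rangle\Big|=\eta\Big|\sum_{j=1}^{T-1}\langle u_j,M_T-M_j\rangle\Big|\le C\sqrt T\sum_{j<T}\|b_j\|=o(T),$$
because the partial sums of a square-summable sequence are $o(\sqrt T)$.

Averaging (5.6) over $k<T$ now shows that $K_\infty\le\mathcal L(r+\bar c_\infty)$. By Lemma 2.1(e), the set of $r$ satisfying this inequality is closed under bounded pointwise limits, so it contains $\mathcal V$. Since $\mathcal V$ is linear,
$$K_\infty\le\inf_{r\in\mathcal V}\mathcal L(r+c_\infty).\tag{5.7}$$

For (a), the Lipschitz property and (5.7) give
$$\limsup_k\mathcal L(R_k)\le K_\infty+2\|c_\infty\|_\infty\le\inf_{\mathcal V}\mathcal L+4\|c_\infty\|_\infty,$$
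and Theorem 4.5 bounds $c_\infty$.

For (b), we have $c_k,c_\infty\in\mathcal V$. Hence $\hat R_k\in\mathcal V$, and (5.7) gives $\mathcal L(\hat R_k)=K_k\to K_\infty\le\inf_{\mathcal V}\mathcal L$.

For (c), part (b) and $\nu_E>0$ imply
$$(\hat R_k-r^*)+(\gamma P-I)(\tilde V_{\hat R_k}-\tilde V_{r^*})=\log(\pi_k/\pi_E)\to0 .$$
Consider the linear map $(R,U)\mapsto R+\gamma PU-U$ on pairs of state functions. By the condition on $P$, its kernel contains only pairs of constants. In finite dimension, a sequence whose image tends to zero approaches the kernel. This proves (c). ∎

### 5.3 Proof of Theorem 4.7

By induction, $\|b_k\|\le2/\lambda$. Define
$$z_k=\eta\sum_{j=1}^kb_j+\frac{\sigma\kappa}{\alpha}b_k .$$
Then $z_0=0$ and $z_{k+1}=z_k+\sigma\hat\nabla_k$. By Theorem 4.5, for $k\le T$ we have $\pi_k=\pi[z_k^\top h_0+e_k]$ with
$$\|e_k\|_\infty\le B:=4\sigma H^2\log|\mathcal A|+\tfrac32\mathcal E_T+\frac{2\sigma}{\alpha\lambda}+2\sigma T\Delta .$$

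Let $X=\min_{k<T}K_k-\mathcal L(v^\top h_0)-2B$. Lemma 2.1(b) gives $(v-z_k)^\top\langle h_0,\mu_k\rangle\ge X$ for $k<T$. Also $\|\hat\nabla_k-\langle h_0,\mu_k\rangle\|\le\zeta:=\xi+2\Delta$. Thus $D_k=\|z_k-v\|^2$ satisfies
$$D_{k+1}\le D_k-2\sigma X+2\sigma\zeta\sqrt{D_k}+4\sigma^2\le(1+1/T)D_k-2\sigma X+\sigma^2(4+T\zeta^2).$$
Multiply by $(1+1/T)^{-k-1}$ and sum over $k<T$. These weights sum to at least $T/2$, so
$$X\le\frac{\|v\|^2}{\sigma T}+2\sigma+\frac{\sigma T\zeta^2}2 .$$

By (5.4), $K_T\le\Phi_k+\mathcal E_T\le K_k+B$ for every $k<T$. Moreover, $\mathcal L(R_T)\le K_T+2\|c_T\|_\infty\le K_T+2B$. Both quantities are therefore at most $\mathcal L(v^\top h_0)+X+5B$. The claim follows from $\zeta^2/2\le\xi^2+8\Delta$, $\mathcal E_T\le\sigma T(\xi^2+2\lambda\epsilon)$, and $\alpha\lambda\le1$. ∎

### 5.4 Proof of Theorem 4.8

We first reduce GAIL to a first-order recursion. Let $g_k=g(\pi_k)$ and $x_k=\sigma\sum_{j<k}g_j$.

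**Lemma 5.1.** Under Assumption 4.2, $g_k\to0$ and $\sup_k\|R_k-x_k^\top\phi\|_\infty<\infty$.

*Proof.* By (4.2) and (5.5), both $\|b_k\|$ and $\|\langle h_{k+1},\mu_k\rangle\|$ are square-summable. Since $\Delta_k\to0$, this gives $g_k\to0$. In case (b) of the assumption, once $\Delta_{k+1}\le1/(2\chi)$, we have
$$\|\mu_k\|_1\le2\chi\|\langle h_{k+1},\mu_k\rangle\|,\tag{5.8}$$
so $\|\mu_k\|_1$ is square-summable as well.

Let $\Lambda=\lambda I+\iota\langle hh^\top,\nu_E\rangle$. Expanding $f'$ by (2.4), we find
$$\Big\|\frac{b_{k+1}-b_k}\alpha-\langle h,\mu_k\rangle+\Lambda b_k\Big\|\le\xi_k+\Delta_{k+1}\|\mu_k\|_1+C\iota\|b_k\|\big(\|b_k\|+\Delta_{k+1}+\|\mu_k\|_1\big).$$
The right-hand side is summable in both cases. Hence $\sum_{j\le k}b_j-\Lambda^{-1}\sum_{j<k}\langle h,\mu_j\rangle$ is bounded. Also, $\|r_j-b_j^\top h\|_\infty\le\|b_j\|(\Delta_j+\|b_j\|)$ is summable. The lemma follows because $x_k^\top\phi=\eta\,h^\top\Lambda^{-1}\sum_{j<k}\langle h,\mu_j\rangle$. ∎

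By Theorem 4.5 and Lemma 5.1, $\pi_k=\pi[x_k^\top\phi+e_k]$, where $\|e_k\|_\infty$ and $K_k$ are bounded. Lemma 2.1(c) then gives
$$x_k^\top g(\pi)\ge-C\qquad\text{for all }k\text{ and }\pi.\tag{5.9}$$

**Proof of part (a).** Suppose that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to v$ along a subsequence. By (5.9), the expert is optimal for $v^\top\phi$. The unit vector $v$ lies in the span of the vectors $g(\pi)$, so $v^\top\phi$ is nontrivial. Thus $v^\top\phi\in\mathcal C$, and $R_k/\|x_k\|\to v^\top\phi$ uniformly along the subsequence.

It remains to show that $\|x_k\|\to\infty$ when $\mathcal C$ contains some $r=v^\top\phi$. Suppose instead that $x_k$ is bounded along a subsequence. By Lemma 2.1(a), $\pi_k\ge c>0$ along it. Since $r$ is nontrivial, there are $\pi$ and $t$ with $\mathbb E_\pi[\mathrm{gap}_r(s_t,a_t)]>0$. By (2.2),
$$v^\top g_k\ge(1-\gamma)\gamma^tc^{t+1}\,\mathbb E_\pi[\mathrm{gap}_r(s_t,a_t)]$$
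along the subsequence. This contradicts $g_k\to0$.

**Proof of part (b).** Let $\mathcal T=\operatorname{span}g(\Pi_Z)$. By Assumption 4.3, $\operatorname{conv}g(\Pi_Z)$ contains a ball of $\mathcal T$ around the origin. Hence every feasible point of (4.1) is orthogonal to $\mathcal T$. By (5.9), the component of $x_k$ in $\mathcal T$ is bounded.

Let $y_k$ and $g_k^\perp$ be the projections of $x_k$ and $g_k$ onto $\mathcal T^\perp$. After absorbing the bounded component into $e_k$, we have
$$\pi_k=\pi[y_k^\top\phi+e_k],\qquad y_{k+1}=y_k+\sigma g_k^\perp,\qquad y_0=0 .$$
The next lemma, proved in §A.4, compares this recursion with the deviation probability.

**Lemma 5.2.** Under Assumption 4.3, let $y\in\mathcal T^\perp$.

(a) Every policy satisfies $|y^\top g(\pi)|\le2H\|y\|\,p(\pi)$.

(b) Let $w^\dagger\ne0$ and $\Gamma=1/\|w^\dagger\|$. Let $\pi=\pi[y^\top\phi+e]$, where $\|e\|_\infty\le B$ and $K(\pi_E\|\pi)\le B$. Then $p(\pi)>0$, and for every $\varepsilon>0$,
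$$\frac{y^\top g(\pi)}{p(\pi)}-C\le\log\frac1{p(\pi)}\le(\Gamma+\varepsilon)\|y\|+C_\varepsilon.\tag{5.10}$$
The constants may depend on $B$, but not on $y$ or $e$.

If $w^\dagger=0$, then $p\equiv0$, so $y_k=0$ and $x_k/\log k\to w^\dagger$. Now let $w^\dagger\ne0$. Put $v^\dagger=\Gamma w^\dagger$, $p_k=p(\pi_k)$, and $S_k=\sigma\sum_{j<k}p_j$. Feasibility of $w^\dagger$ and Lemma 5.2(a) give
$$(v^\dagger)^\top g_k^\perp\ge\Gamma p_k,\qquad\|g_k^\perp\|\le2Hp_k.\tag{5.11}$$
Summing, we get
$$\Gamma S_k\le(v^\dagger)^\top y_k\le\|y_k\|\le2HS_k.\tag{5.12}$$
If $S_k$ were bounded, then $y_k$ would be bounded. By (5.10), $p_k$ would then be bounded away from zero, a contradiction. So $S_k\to\infty$ and $\|y_k\|\to\infty$.

*Direction.* By (5.10) and (5.11), for every $\varepsilon>0$,
$$\|y_{k+1}\|-\|y_k\|\le\frac{2\sigma y_k^\top g_k+\sigma^2\|g_k^\perp\|^2}{2\|y_k\|}\le\sigma p_k\big(\Gamma+\varepsilon+o(1)\big).$$
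Hence $\limsup_k\|y_k\|/S_k\le\Gamma$. Since $v^\dagger$ is a unit vector, (5.12) forces $y_k/S_k\to\Gamma v^\dagger$.

*Scale.* As $y_k/\|y_k\|\to v^\dagger$, (5.11) gives $y_k^\top g_k\ge(\Gamma-o(1))\|y_k\|\,p_k$. The two sides of (5.10) now match, and
$$\log(1/p_k)=(\Gamma^2+o(1))S_k.$$
Recall that $S_{k+1}-S_k=\sigma p_k\le\sigma$. The increments $e^{\theta S_{k+1}}-e^{\theta S_k}$ therefore tend to infinity if $\theta>\Gamma^2$, and to zero if $0<\theta<\Gamma^2$. For large $k$, this gives $e^{\theta S_k}\ge k$ in the first case and $e^{\theta S_k}\le k$ in the second. Thus $\Gamma^2S_k/\log k\to1$. It follows that $p_k=k^{-1+o(1)}$ and $x_k/\log k\to v^\dagger/\Gamma=w^\dagger$.

*Conclusion.* Whether or not $w^\dagger=0$, Lemma 5.1 gives $R_k/\log k\to r^\dagger$ uniformly. The formula for the distance follows from $\mathbb D_{\mathcal R_\phi}(\pi_E,\bar\pi_T)=\|x_T\|/(\sigma T)$. Finally, Lemma 2.1(d) gives $V^*_R-V_R^{\pi_k}\le H\log|\mathcal A|$ for $R=R_k+c_k$. Dividing by $\log k$ proves that $\|V^*_{r^\dagger}-V^{\pi_k}_{r^\dagger}\|_\infty\to0$. ∎

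## A Proofs of Auxiliary Results

### A.1 Proof of Lemma 2.1

By contraction, $\tilde Q_R$ and $\tilde V_R$ are $H$-Lipschitz in $R$. This gives (a).

Let $\Psi(R)=(1-\gamma)\langle\tilde V_R,\rho\rangle$. Since $\log(\pi[R]/\pi_0)=R+\gamma P\tilde V_R-\tilde V_R$, identity (2.1) gives
$$K(\pi\|\pi[R])=K(\pi\|\pi_0)-\langle R,\nu_\pi\rangle+\Psi(R).\tag{A.1}$$
Subtracting the case $\pi=\pi_E$ proves (c). Applying (A.1) to the policies $\pi_E$ and $\pi[R]$, each with the rewards $R$ and $R'$, gives
$$\mathcal L(R')-\mathcal L(R)+\langle R'-R,\nu_E-\nu_{\pi[R]}\rangle=K(\pi[R]\,\|\,\pi[R'])\ge0,$$
which is (b).

For (d), iterate the inequalities
$$\max_a\tilde Q_R(s,a)-\log|\mathcal A|\le\tilde V_R(s)\le\sum_a\pi[R](a|s)\,\tilde Q_R(s,a).$$

For (e), let $R^n\to R$ boundedly and pointwise, and run soft value iteration from zero. By dominated convergence, each fixed iterate converges pointwise as $n\to\infty$. The iteration converges geometrically, uniformly in $n$. Hence $\log\pi[R^n]\to\log\pi[R]$ boundedly and pointwise, and (e) follows. ∎

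### A.2 The First Deviation

For a policy $\pi$, let $\pi^Z(\cdot|s)$ be $\pi(\cdot|s)$ conditioned on $Z(s)$, or uniform on $Z(s)$ if that set has probability zero. Define
$$\tilde d_\pi=(1-\gamma)\sum_t\gamma^t\,\mathbb P_\pi(s_t\in\cdot,\ \tau\ge t),\qquad q_\pi(ds,a)=\tilde d_\pi(ds)\,\pi(a|s)\,\mathbf 1\{a\notin Z(s)\}.$$
Then $\tilde d_\pi\le d_\pi$ and $q_\pi\le\nu_\pi$, and $q_\pi$ has total mass $p(\pi)$.

**Lemma A.1.** For every bounded $r$,
$$\langle r,\nu_{\pi^Z}-\nu_\pi\rangle=\langle V_r^{\pi^Z}-Q_r^\pi,\ q_\pi\rangle.$$

*Proof.* Since $\pi^Z$ is proportional to $\pi$ on $Z(s)$, the difference $D=V_r^{\pi^Z}-V_r^\pi$ satisfies
$$D(s)=\sum_{a\notin Z(s)}\pi(a|s)\big(V_r^{\pi^Z}(s)-Q_r^\pi(s,a)\big)+\gamma\sum_{a\in Z(s)}\pi(a|s)\,PD(s,a).$$
Iterate this identity and integrate against $(1-\gamma)\rho$. ∎

**Lemma A.2.** Under Assumption 4.3, suppose that $d_{\pi_0^Z}$ is purely atomic, with set of atoms $\mathcal S_Z$. Then $v$ is feasible in (4.1) if and only if the expert is optimal for $r=v^\top\phi$ and $\mathrm{gap}_r(s,a)\ge1$ for all $s\in\mathcal S_Z$ and $a\notin Z(s)$.

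*Proof.* Under the two conditions, $v^\top g(\pi)=\langle\mathrm{gap}_r,\nu_\pi\rangle\ge\langle\mathrm{gap}_r,q_\pi\rangle\ge p(\pi)$.

Conversely, let $v$ be feasible. Then the expert is optimal. So is $\pi_0^Z$, because $v\perp\mathcal T$. Thus $\mathrm{gap}_r$ vanishes on $Z(s)$ for $s\in\mathcal S_Z$.

Fix $s\in\mathcal S_Z$ and $a\notin Z(s)$. Let $\pi^t$ follow $\pi_0^Z$ on $\mathcal S_Z$ and act greedily for $Q_r^*$ elsewhere, except that it takes $a$ at $s$ with probability $t$. Feasibility gives
$$t\,d_{\pi^t}(s)\,\mathrm{gap}_r(s,a)=v^\top g(\pi^t)\ge p(\pi^t)=t\,\tilde d_{\pi^t}(s).$$
As $t\to0$, both $d_{\pi^t}(s)$ and $\tilde d_{\pi^t}(s)$ tend to $d_{\pi_0^Z}(s)>0$. Hence $\mathrm{gap}_r(s,a)\ge1$. ∎

### A.3 Proof of Proposition 4.4

(a) By (5.5), $\mathbb D_{\mathcal R}(\pi_E,\pi_k)$ is square-summable. The claim follows from the Cauchy–Schwarz inequality.

(b) By (2.4), $|f'(x)-1|\le|x|/2$. Hence
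$$\|\nabla_WL(\pi_k,b_k,W_k)\|\le G\|b_k\|(\|\mu_k\|_1+\|b_k\|).\tag{A.2}$$
It follows that $\|W_{k+1}-W_0\|\le(1-\alpha\lambda')\|W_k-W_0\|+C\|b_k\|$. Convolution with a geometric sequence preserves square-summability, and $\|h_k-h_0\|_\infty\le G\|W_k-W_0\|$.

(c) By (A.2), $\|W_{k+1}-W_k\|\to0$. Let $\varrho=1/(2\chi G)$. Whenever $\|W_{k+1}-W_\infty\|\le\varrho$, inequality (5.8) applies. Together with (5.5) and (A.2), it gives
$$\|W_{k+1}-W_k\|\le C(\|b_k\|^2+\|b_{k+1}\|^2).\tag{A.3}$$
Choose $n$ so that each of the following is below $\varrho/4$: the distance $\|W_n-W_\infty\|$, the length of every later step, and the sum of the right-hand side of (A.3) over $k\ge n$. By induction, $W_k$ stays within $\varrho/2$ of $W_\infty$ and (A.3) holds for all $k\ge n$. Thus $W_k\to W_\infty$. By (5.4), for $k\ge n$,
$$\Delta_k\le C\sum_{j\ge k}\|b_j\|^2\le C(K_k+\|b_k\|^2).$$

Since $K_k$ is bounded and $\mathcal S$ is finite, $\pi_k$ is bounded away from zero on the support of $\nu_E$. Hence
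$$K_k\le C\,\mathbb E_{s\sim d_E}\|\pi_E(\cdot|s)-\pi_k(\cdot|s)\|_1\le2C\|\mu_k\|_1 .$$
This is square-summable by (5.8) and (5.5), and therefore so is $\Delta_k$.

(d) The visitation measures form a polytope. Hence $\mathcal G=\{g(\pi)\}$ is a polytope containing the origin. Let $\mathcal F$ be the face of $\mathcal G$ that has the origin in its relative interior. Choose $v$ such that $v^\top g\ge0$ on $\mathcal G$, with equality exactly on $\mathcal F$.

Let $Z(s)$ be the set of actions with zero gap under $v^\top\phi$. After scaling $v$, all other gaps are at least one. By (2.2), $v^\top g(\pi)\ge p(\pi)$ for all $\pi$, and $g(\Pi_Z)\subseteq\mathcal F$. If $g(\pi)\in\mathcal F$, then $p(\pi)=0$, so $g(\pi)=g(\pi^Z)$ by Lemma A.1. Thus $g(\Pi_Z)=\mathcal F$, as required.

(e) Here $g(\Pi_Z)=\{0\}$, and $v$ is feasible by (2.2). Since $\pi^Z=\pi_E$, Lemma A.1 gives
$$\|\nu_E-\nu_\pi\|_1\le2Hp(\pi)\le2H\|v\|\,\|g(\pi)\|\le2H\|v\|\,\|\langle h,\nu_E-\nu_\pi\rangle\|.$$
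So $h$ separates the expert. ∎

### A.4 Proof of Lemma 5.2

Let $r=y^\top\phi$. Since $y^\top g(\pi^Z)=0$, Lemma A.1 gives
$$y^\top g(\pi)=\langle V_r^{\pi^Z}-Q_r^\pi,\ q_\pi\rangle.\tag{A.4}$$
The integrand is at most $2H\|y\|$ in absolute value, which proves (a).

**Upper bound in (5.10).** Let $v\in\mathcal T^\perp$ be a unit vector. Then $v/(\Gamma+\varepsilon)$ is shorter than $w^\dagger$, and hence infeasible. So some policy $\pi'$ satisfies
$$v^\top g(\pi')<(\Gamma+\varepsilon)\,p(\pi'),$$
and $p(\pi')>0$ by (a). This condition is open in $v$. By compactness of the sphere, a finite list of such policies serves all $v$.

Choose $\pi'$ from the list with $y^\top g(\pi')\le(\Gamma+\varepsilon)\|y\|\,p(\pi')$. Lemma 2.1(c) gives
$$K(\pi'\|\pi)\le3B+\log|\mathcal A|+(\Gamma+\varepsilon)\|y\|\,p(\pi').\tag{A.5}$$

Stop the trajectory at an independent time $t^*$ with $\mathbb P(t^*\ge t)=\gamma^t$. By the chain rule, the KL divergence between the laws of the stopped trajectory under $\pi'$ and $\pi$ is $H\cdot K(\pi'\|\pi)$. Under these laws, the event $\{\tau\le t^*\}$ has probabilities $Hp(\pi')$ and $Hp(\pi)$. The data processing inequality shows that $p(\pi)>0$ and
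$$H\cdot K(\pi'\|\pi)\ge Hp(\pi')\log\frac1{Hp(\pi)}-\log2 .$$
Combine this with (A.5) and divide by $p(\pi')$, which is bounded away from zero on the finite list.

**Lower bound in (5.10).** Let $R=r+e$. By Lemma 2.1(d),
$$V_r^{\pi^Z}-Q_r^\pi\le\tilde V_R-\tilde Q_R+H(\log|\mathcal A|+2B)=\log(\pi_0/\pi)+C .$$
Since $\langle\pi_0/\pi,q_\pi\rangle\le1$, Jensen's inequality gives $\langle\log(\pi_0/\pi),q_\pi\rangle\le p(\pi)\log(1/p(\pi))$. Substituting into (A.4) proves the bound. ∎

### A.5 Proof of Corollary 4.9

We may assume that $|\mathcal A|\ge2$. Draw $n+1$ independent initial states. Let $X_i$ be the closed convex hull of the vectors $V_\phi^{\pi_E}(s)-Q_\phi^\pi(s,a)$. Here the values are computed coordinatewise, $s$ lies on the $i$-th expert trajectory, $a\ne\pi_E(s)$, and $\pi$ is arbitrary. These vectors have norm at most $2H$.

By Lemmas A.1 and A.2, the constraints of (4.1) for any subset of the demonstrations are equivalent to $v^\top x\ge1$ on the corresponding sets $X_i$. The vector $v^*$ satisfies all of them.

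Let $w$ be the solution for all $n+1$ demonstrations, and $w_i$ the solution without the $i$-th. We have $w=x^*/\|x^*\|^2$, where $x^*$ is the shortest point of $\operatorname{conv}\bigcup_iX_i$. Hence
$$w=\sum_i\theta_ix^{(i)},\qquad x^{(i)}\in X_i,\qquad\theta_i\ge0,\qquad\sum_i\theta_i=\|w\|^2\le\|v^*\|^2,$$
and $w^\top x^{(i)}=1$ whenever $\theta_i>0$.

Optimality of $w_i$ gives $w_i^\top(w-w_i)\ge0$. Feasibility of $w_i$ gives $\theta_j(w-w_i)^\top x^{(j)}\le0$ for $j\ne i$. Therefore
$$\|w-w_i\|^2\le w^\top(w-w_i)\le2H\theta_i\|w-w_i\| .$$

Call $i$ *bad* if $w_i^\top x\le0$ for some $x\in X_i$. In that case $1\le2H\|w-w_i\|\le4H^2\theta_i$. So at most $4H^2\|v^*\|^2$ indices are bad. By exchangeability, the index $n+1$ is bad with probability at most $4H^2\|v^*\|^2/(n+1)$.

If it is not bad, then under $r^\dagger=w_{n+1}^\top\phi$ every non-expert action on the fresh trajectory has a positive gap. By Theorem 4.8(b),
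$$\sum_a\pi_k(a|s)\,\mathrm{gap}_{r^\dagger}(s,a)\le V^*_{r^\dagger}(s)-V^{\pi_k}_{r^\dagger}(s)\to0 .$$
Hence $\pi_k(\pi_E(s)|s)\to1$ at every state of that trajectory. ∎
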